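\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Maximum Entropy Power Moment Filter of Order $\log^2 d$ for Linear Systems with Smoothed Strongly Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian filter using power moments replaces the predicted density, at every step, by a surrogate with the same moments up to a given order. We study how this order must grow with the dimension. The system is linear, with $d$ states and $m$ outputs. The initial state and each noise is the sum of a strongly log-concave vector and an independent Gaussian vector, which carries a fixed fraction $\tau$ of the scale. For the maximum entropy surrogate, we prove that moments of total degree $O(\log^2((d+m)(t+1)/\alpha))$ give an expected total variation error at most $\alpha$ for the whole $d$-dimensional density at time $t$. The constant depends only on $\tau$. The system matrices are arbitrary, and may be dense, unstable and time-varying. The order $\log^2 d$ cannot be lowered for this surrogate. If the solution of the Kalman Riccati equation is bounded relative to the system noise, two periodically restarted copies of the filter are accurate uniformly in time. In contrast, a rational surrogate with a product Gaussian reference density needs total degree at least a constant times $d/\log d$ on the same class. The proof combines an entropy balance for the filter with a dimension-free polynomial approximation of the gradient of the log-density.
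\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Bayesian filter computes the conditional density of the state of a system by alternating a measurement update and a time update. For linear systems with Gaussian noise, the recursion closes on the first two moments and becomes the Kalman filter. For other noises it does not close in general, even if the system is linear, and the density has to be approximated at every step. We recall three approaches.

The first keeps a Gaussian approximation. It has few parameters, but its error cannot be reduced. The second represents the density by particles. Its error can be reduced, but the standard particle filter degenerates in high dimension unless the number of particles is extremely large \cite{BBL}. Localization removes this difficulty for local marginals of systems with weak, spatially local interactions \cite{RvH}.

The third approach, which goes back to Kushner \cite{Kushner}, keeps higher moments and reconstructs a density from them. It includes projection filters on exponential families \cite{BHL} and recent maximum entropy and score matching filters \cite{Teng,SKF}. Zhao and Sarmavuori \cite{ZS} proved that a quadrature version converges in distribution as the order grows, for a fixed dimension and a fixed time. Wu and Lindquist \cite{WL} proposed a multivariate filter whose surrogate is a reference density divided by a positive polynomial, following \cite{GL,WL1}. One of their motivations is that moments should be more economical than particles as the dimension grows. They also argue that the errors of successive steps should not accumulate significantly, and they bound the error of a surrogate by entropy differences relative to a maximum entropy density. However, their filter keeps $(2n+1)^d$ moments, and the entropy differences are not estimated. It thus remains to decide whether a moment filter can be accurate without exponentially many moments.

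In this paper we show that it can, for linear systems whose initial state and noises are strongly log-concave vectors smoothed by a Gaussian. We keep the moments of \emph{total} degree at most $2n$ and use the maximum entropy surrogate. If $\pi_t$ is the true posterior and $\hat\pi_t$ its estimate, Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro}
\bigl(\E\,\TV(\pi_t,\hat\pi_t)\bigr)^2\le C\,(d+m)(t+1)\,e^{-c\sqrt n}.
\end{equation}
Here $C,c>0$ depend only on the Gaussian fraction $\tau$ of Definition~\ref{def:class}, and nothing is assumed about the system matrices. When $m$, $t$ and the inverse accuracy are polynomial in $d$, the filter therefore needs order $O(\log^2d)$, that is, $\exp(O(\log^3 d))$ moments. We know of no earlier result of this kind for a recursive moment filter. The result concerns the accuracy of the closure. The integrals and the convex optimization in each step are taken to be exact, and we do not estimate their cost.

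The closest earlier results concern a single density. In fixed dimension, convergence of maximum entropy estimates is classical \cite{BS,BL}. In high dimension, Bizeul and Klartag \cite{BK} studied polynomial approximation of Lipschitz functions under log-concave measures, and the Gaussian rate $n^{-1/2}$ for strongly log-concave measures is proved in \cite{Jackson}. Moment comparisons between two smooth strongly log-concave laws appear in \cite{Learn}, and moment recovery of Gaussian mixtures under a tail condition on the mixing law appears in \cite{TH}. Two further things are needed for \eqref{eq:intro}. One is a rate much faster than a power of $n$. The other is a comparison in which one of the two laws is \emph{arbitrary}, since the surrogates need not be log-concave. Our main borrowed tools are the monotonicity formula of Klartag and Putterman \cite{KP}, Appell polynomial bounds on cumulants, and the relation between entropy and mean square error \cite{GSV}.

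Section~\ref{sec:form} formulates the problem. Section~\ref{sec:exist} constructs the surrogate and defines the entropy gap. Section~\ref{sec:gap} bounds this gap. Section~\ref{sec:error} proves an entropy balance for the filter, which needs no log-concavity, and derives \eqref{eq:intro}. It also gives a time-uniform version with restarts, under a bound on the Riccati equation. Section~\ref{sec:lower} shows that $\log^2d$ is the right order for our surrogate, and that the rational surrogate with a product Gaussian reference needs an almost linear order.

\section{Problem formulation}\label{sec:form}
We consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+\eta_t,\qquad y_t=B_tx_t+\epsilon_t,\qquad t=0,1,\dots,
\end{equation}
where $x_t\in\R^d$, $y_t\in\R^m$, and $A_t,B_t$ are deterministic matrices. Throughout, $x_0$ and all $\eta_t,\epsilon_t$ are independent, and have bounded, everywhere positive densities with finite moments of all orders. Let $\Y_t=(y_0,\dots,y_t)$, with $\Y_{-1}$ empty. The prior $\rho_t$ is the density of $x_t$ given $\Y_{t-1}$, and the posterior $\pi_t$ is its density given $\Y_t$.

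We write $\TV(\rho,\nu)=\frac12\int|\rho-\nu|$, $\KL(\rho\|\nu)=\int\rho\log(\rho/\nu)$ and $H[\rho]=-\int\rho\log\rho$. A law without a density has entropy $-\infty$. For random vectors we write $H(X)$, and $H(X\mid W)$ is the mean entropy of the conditional law. The space of polynomials of total degree at most $n$ is $\Pi_n$, and $\gamma_s$ is the density of $\mathcal N(0,sI)$. For tensors, $|\cdot|$ is the Hilbert--Schmidt norm.

Fix $n\ge1$. The filter is Algorithm~\ref{alg}, where $M_n$ is the maximum entropy surrogate constructed in the next section. It is an instance of the general framework of \cite[Algorithm~1]{WL}, with the moments indexed by total degree.

\begin{algorithm}[h]
\caption{Maximum entropy moment filter at time $t$.}\label{alg}
\KwIn{The observation $y_t$ and the estimate $\hat\rho_t$, where $\hat\rho_0=M_n\rho_0$.}
\KwOut{The estimates $\hat\pi_t$ and $\hat\rho_{t+1}$.}
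Step 1: Set $\hat\pi_t(x)\propto\rho_{\epsilon_t}(y_t-B_tx)\,\hat\rho_t(x)$\;
Step 2: Calculate the moments of $\tilde\rho_{t+1}(x)=\int\rho_{\eta_t}(x-A_tz)\,\hat\pi_t(z)\,dz$ that enter \eqref{eq:constraints}\;
Step 3: Set $\hat\rho_{t+1}=M_n\tilde\rho_{t+1}$.
\end{algorithm}

Our quantitative results concern the following class of noises.

\begin{definition}\label{def:class}
For $\Sigma\succ0$, let $\cS(\Sigma)$ be the set of probability densities $\exp(-\frac12x^\intercal\Sigma^{-1}x-\psi(x))$ with $\psi$ convex, possibly taking the value $+\infty$. For $0<\tau<1$, let $\cC_\tau(\Sigma)$ be the set of convolutions of a density in $\cS((1-\tau)\Sigma)$ with $\mathcal N(0,\tau\Sigma)$. The union over $\Sigma$ is denoted by $\cC_\tau$. We use the same symbols for random vectors with these densities.
\end{definition}

For example, let $Z,Z'$ be independent standard Gaussian vectors. If $Z$ is conditioned on any convex set with nonempty interior, then $\sqrt{1-\tau}\,Z+\sqrt\tau\,Z'\in\cC_\tau(I)$. This includes skew-normal noise. The class does not contain multimodal or heavy-tailed densities.

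We use the following standard facts \cite{BrL,SW}.
\begin{itemize}
\item[(F1)] If $X\in\cS(\Sigma)$ and $L$ is surjective, then $LX+b\in\cS(L\Sigma L^\intercal)$. Independent vectors can be concatenated, with a block diagonal $\Sigma$. Both statements therefore hold for $\cC_\tau$, with the same $\tau$, and $\cC_\tau(\Sigma)\subset\cS(\Sigma)$.
\item[(F2)] A density in $\cS(vI)$ satisfies the Poincar\'e inequality $\Var f\le v\,\E|\nabla f|^2$.
\end{itemize}

\section{The maximum entropy surrogate and its existence}\label{sec:exist}
On $\R^d$ the entropy need not attain its supremum under moment equalities \cite{Junk}. As in \cite{HLT}, this is remedied by an inequality constraint in the highest degree. Put $\omega(x)=\sum_ix_i^{2n+2}$. Given $\rho$, consider the probability laws $\nu$ such that
\begin{equation}\label{eq:constraints}
\int p\,d\nu=\int p\rho\,dx\quad\text{for all }p\in\Pi_{2n},\qquad \int\omega\,d\nu\le\int\omega\rho\,dx .
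\end{equation}

\begin{lemma}\label{lem:exist}
Let $\rho$ be a bounded positive density with $\int\omega\rho<\infty$. There is a unique maximizer $M_n\rho$ of the entropy under \eqref{eq:constraints}, and it depends measurably on the moments in \eqref{eq:constraints}. It has the form $e^{-p}$ with $p\in\Pi_{2n}+\R\omega$, and
\[
\int p\rho=H[M_n\rho],\qquad \KL(\rho\|M_n\rho)=H[M_n\rho]-H[\rho].
\]
\end{lemma}

\begin{proof}
The bound on $\omega$ makes the elements of $\Pi_{2n}$ uniformly integrable, so the feasible set is weakly compact. On this set, $-H[\nu]$ differs from $\KL(\nu\|\gamma_1)$ by a constant. It is thus lower semicontinuous, and strictly convex where finite. It is finite at $\rho$. Hence there is a unique maximizer $\nu$. For a weakly closed set $K$, the same compactness shows that the maximum over the feasible laws in $K$ is upper semicontinuous in the moments. The set of moments for which $\nu\in K$ is therefore Borel.

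By concavity,
\[
H[(1-\lambda)\nu+\lambda\rho]\ge(1-\lambda)H[\nu]+\lambda H[\rho]+\lambda\log(1/\lambda)\int_{\{\nu=0\}}\rho .
\]
Letting $\lambda\to0$ shows that $\nu>0$ almost everywhere. Now perturb $\nu$ by bounded functions that are supported on $\{|x|\le k,\ 1/k\le\nu\le k\}$ and orthogonal to $\Pi_{2n}$, and also to $\omega$ if the inequality in \eqref{eq:constraints} is active. The first variation vanishes for every $k$. Hence $-\log\nu=p\in\Pi_{2n}+\R\omega$, with $p\in\Pi_{2n}$ in the inactive case. In both cases $\int p\rho=\int p\nu=H[\nu]$, and the last identity follows.
\end{proof}

In Algorithm~\ref{alg}, each $\tilde\rho_{t+1}$ is bounded and positive. It has a finite moment of order $2n+2$, because the likelihood is bounded. So the algorithm is defined for every sequence of observations, and its state consists of $\binom{d+2n}{d}+1$ numbers.

\begin{definition}
Let $(X,W)$ have finite moments up to order $2n$, with $H(X\mid W)$ finite. The \emph{entropy gap} is
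\[
\Gamma_n(X\mid W)=\sup H(X'\mid W')-H(X\mid W),
\]
where the supremum is over all $(X',W')$ whose joint moments up to total degree $2n$ equal those of $(X,W)$. If $W$ is absent we write $\Gamma_n(X)$.
\end{definition}

By Lemma~\ref{lem:exist}, $\KL(\rho\|M_n\rho)\le\Gamma_n(X)$ when $X$ has density $\rho$.

\section{The entropy gap of the multivariate density surrogate}\label{sec:gap}
In the first three subsections, $\rho\in\cC_\tau(I)$ is a density on a Euclidean space of arbitrary dimension, and $\dist$ is the distance in $L^2(\rho)$. Put
\[
P_sf=f*\gamma_s,\qquad \rho_s=P_s\rho=e^{-V_s},\qquad V=V_0 .
\]
In this section, subscripts of $\rho$ refer to this smoothing and not to time. The operator $P_s:L^2(\rho_s)\to L^2(\rho)$ is a contraction. Its adjoint is the conditional expectation $Q_sg=P_s(g\rho)/\rho_s$.

We first approximate functions of the form $P_s\phi$ by polynomials. We then show that the derivatives of $V$ are very close to functions of this form.

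\subsection{Polynomial approximation of smoothed functions}
The next lemma is a consequence of the monotonicity formula of \cite{KP}. It is closely related to the approximation theorem of \cite{Jackson}, and we do not claim it as new. The estimate for large $s$ in its proof is of a standard type; see \cite{CNW}.

\begin{lemma}\label{lem:mehler}
For $s>0$ and $\phi\in L^2(\rho_s)$,
\[
\dist(P_s\phi,\Pi_n)\le(1+s)^{-(n+1)/2}\|\phi\|_{L^2(\rho_s)} .
\]
\end{lemma}

\begin{proof}
Let $g\ne0$ be orthogonal to $\Pi_n$ in $L^2(\rho)$. Put $u=Q_sg$, $a(s)=\int u^2\rho_s$ and $b(s)=\int|\nabla u|^2\rho_s$. By duality it suffices to prove
\begin{equation}\label{eq:dual}
a(s)\le(1+s)^{-n-1}\|g\|^2_{L^2(\rho)} .
\end{equation}
By density we may take $g$ to be a bounded function minus its projection on $\Pi_n$. Then $g\sqrt\rho$ decays faster than every exponential. For such $g$ and log-concave $\rho$, \cite[Proposition~2.3 and (32)--(33)]{KP} give
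\[
a'=-b,\qquad b'=-\int(L_su)^2\rho_s-\int\langle\nabla^2V_s\nabla u,\nabla u\rangle\rho_s,\qquad b=-\int uL_su\,\rho_s,
\]
where $L_s=\Delta-\nabla V_s\cdot\nabla$. By (F1), $\nabla^2V_s\succeq I/(1+s)$. With the Cauchy--Schwarz inequality this gives $b'\le-b^2/a-b/(1+s)$; note that $a>0$, since Gaussian convolution is injective. Consequently
\[
\Lambda(s):=(1+s)\frac{b(s)}{a(s)}=-\frac{d\log a}{d\log(1+s)}
\]
is nonincreasing.

Translate $\rho$ to have mean zero, and let $X,X'$ be independent with density $\rho$. Jensen's inequality gives $\rho_s\ge\gamma_s\exp(-\E|X|^2/2s)$. Hence, for $s\ge2$,
\[
a(s)\le e^{\E|X|^2/2s}\int\frac{(P_s(g\rho))^2}{\gamma_s}
=e^{\E|X|^2/2s}\,\E\bigl[g(X)g(X')e^{X\cdot X'/s}\bigr].
\]
The Taylor terms of $e^{X\cdot X'/s}$ of degree at most $n$ contribute zero. The remainder is at most $s^{-n-1}|X\cdot X'|^{n+1}e^{(|X|^2+|X'|^2)/4}$, which is integrable against $|g(X)g(X')|$. So $a(s)=O(s^{-n-1})$. The implied constant depends on the dimension, but only the exponent will be used.

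If $\Lambda(s_0)<n+1$ for some $s_0$, then $a(s)$ is at least a positive multiple of $(1+s)^{-\Lambda(s_0)}$ for $s\ge s_0$, a contradiction. Thus $\Lambda\ge n+1$, and $(1+s)^{n+1}a(s)$ is nonincreasing. Since $a(s_0)\le\|g\|^2_{L^2(\rho)}$ for every $s_0>0$, letting $s_0\to0$ proves \eqref{eq:dual}.
\end{proof}

\subsection{Derivatives of conditional expectations}
For maps $\Phi_0,\dots,\Phi_l$ with values in Euclidean spaces, let $\kappa(\Phi_0,\dots,\Phi_l)$ be the tensor of joint cumulants of their components. The next proof uses Appell tensors, as in recent work on log-concave measures; see \cite{BKL,LZ}. Cumulant bounds are applied to derivatives of smoothed potentials in \cite[Appendix~C]{CCLZ}.

\begin{lemma}\label{lem:cum}
Let the underlying density belong to $\cS(vI)$, and let $l\ge1$. Let $\Phi_1,\dots,\Phi_l$ be smooth with Lipschitz constants $\lambda_1,\dots,\lambda_l$, and let $\Phi_0$ be square integrable. Then
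\[
|\kappa(\Phi_0,\dots,\Phi_l)|\le l!\,v^{l/2}\lambda_1\cdots\lambda_l\,\bigl(\E|\Phi_0-\E\Phi_0|^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $S\subset\{1,\dots,l\}$ define the tensor
\[
W_S(x)=\Bigl(\bigotimes_{i\in S}\nabla_{z_i}\Bigr)\frac{\exp\sum_iz_i\cdot\Phi_i(x)}{\E\exp\sum_iz_i\cdot\Phi_i}\,\bigg|_{z=0}.
\]
Then $W_\emptyset=1$, $\E W_S=0$ for $S\neq\emptyset$, and $\kappa(\Phi_0,\dots,\Phi_l)=\E[\Phi_0\otimes W_{\{1,\dots,l\}}]$. For a constant tensor $T$,
\[
\nabla\langle T,W_S\rangle=\sum_{i\in S}(\nabla\Phi_i)^\intercal\langle T,W_{S\setminus\{i\}}\rangle ,
\]
where the contraction on the right leaves the $i$th index of $T$ free. We claim that
\[
\|\langle T,W_S\rangle\|_{L^2}\le|S|!\,v^{|S|/2}\,|T|\prod_{i\in S}\lambda_i .
\]
Indeed, by (F2) the left side is at most $\sqrt v\sum_{i\in S}\lambda_i\|\langle T,W_{S\setminus\{i\}}\rangle\|_{L^2}$. The claim follows by induction on $|S|$, applied to each slice of $T$ along the $i$th index. The Cauchy--Schwarz inequality and the supremum over $|T|=1$ prove the lemma for scalar $\Phi_0$. Summing squares over the components of $\Phi_0$ proves it in general.
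\end{proof}

We apply this first to $V_s$. We have $\rho_s=\mu*\gamma_\sigma$ with $\mu$ log-concave and $\sigma=\tau+s$. Let $\kappa_j$ be the $j$th cumulant tensor of the density proportional to $\mu(x)\gamma_\sigma(y-x)$, which lies in $\cS(\sigma I)$. Then
\[
\nabla^2V_s(y)=\sigma^{-1}I-\sigma^{-2}\kappa_2,\qquad \nabla^{j+1}V_s(y)=-\sigma^{-j-1}\kappa_{j+1}\quad(j\ge2).
\]
Thus $0\preceq\nabla^2V_s\preceq I/\tau$. Together with Lemma~\ref{lem:cum} for $\Phi_0=u\cdot x$ and $\Phi_i=x$, this gives
\begin{equation}\label{eq:Vder}
|\nabla^j\partial_uV_s|\le j!\,\tau^{-(j+1)/2}\qquad(j\ge1,\ s\ge0,\ |u|=1).
\end{equation}
In particular, $\nabla^jV_s$ is Lipschitz with this constant.

Now put $r=\sqrt\tau/2$ and fix $0<h\le r^2$. By a \emph{function of level $i$} we mean a smooth function whose derivatives of all orders have polynomial growth, regarded as an element of $L^2(\rho_{ih})$. Norms of such a function and of its derivatives are taken in that space. For $f$ of level $i$, define
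\[
Uf=\frac{P_h(f\rho_{ih})}{\rho_{(i+1)h}},\qquad Rf=f-P_hUf,\qquad N_f(z)=\sum_{j\ge0}\|\nabla^jf\|\frac{z^j}{j!}\in[0,\infty].
\]
The operator $U$ is the adjoint of the contraction $P_h:L^2(\rho_{(i+1)h})\to L^2(\rho_{ih})$. Therefore $R=I-U^*U$ has its spectrum in $[0,1]$. So $U$ and $R$ are contractions, and
\begin{equation}\label{eq:R}
\|Rf\|^2\le\langle f,Rf\rangle=\|f\|^2-\|Uf\|^2 .
\end{equation}

\begin{lemma}\label{lem:step}
If $f$ has level $i$, then $Uf$ has level $i+1$ and $Rf$ has level $i$. For $0\le z\le r$,
\[
N_{Uf}(z)\le2N_f(z),\qquad N_{Rf}(z)\le2\sqrt h\,N_f'(z),
\]
where $N'_f$ is the termwise derivative.
\end{lemma}

\begin{proof}
We have $Uf(y)=\E_yf(y+\xi)$, where $\xi$ has the density proportional to $e^{-V_{ih}(y+\xi)}\gamma_h(\xi)$. This density lies in $\cS(hI)$. Let $\kappa_y$ denote cumulants under it, all functions being evaluated at $y+\xi$. Differentiating both the arguments and the density gives, up to the order of the indices,
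\[
\nabla_y\kappa_y(\Psi_0,\dots,\Psi_l)=\sum_{a=0}^l\kappa_y(\Psi_0,\dots,\nabla\Psi_a,\dots,\Psi_l)-\kappa_y(\Psi_0,\dots,\Psi_l,\nabla V_{ih}).
\]
By induction, $\nabla^jUf-U\nabla^jf$ is the sum of the terms
\begin{equation}\label{eq:terms}
(-1)^l\kappa_y\bigl(\nabla^{|S_0|}f,\nabla^{|S_1|}V_{ih},\dots,\nabla^{|S_l|}V_{ih}\bigr),
\end{equation}
where $S_0\subset\{1,\dots,j\}$, and $\{S_1,\dots,S_l\}$ is an unordered partition of its complement into $l\ge1$ nonempty blocks. By (F2), the mean of $\xi$ is Lipschitz in $y$ and its centered moments are bounded. So all these terms have polynomial growth. Since $P_h$ commutes with derivatives and preserves polynomial growth, the first assertion follows.

Let $v_j^2=\|\nabla^jf\|^2-\|U\nabla^jf\|^2$. This is the conditional variance of $\nabla^jf(y+\xi)$, summed over components and averaged over $y\sim\rho_{(i+1)h}$. By (F2),
\begin{equation}\label{eq:vj}
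v_j\le\min\bigl(\|\nabla^jf\|,\ \sqrt h\,\|\nabla^{j+1}f\|\bigr).
\end{equation}
By Lemma~\ref{lem:cum} and \eqref{eq:Vder}, the norm of \eqref{eq:terms} is at most
\[
l!\,v_{|S_0|}\prod_{a=1}^l\sqrt h\,|S_a|!\,\tau^{-(|S_a|+1)/2}.
\]
The factor $l!$ turns the sum over unordered partitions into a sum over ordered ones. There are $j!/(j_0!\cdots j_l!)$ of these with sizes $j_0,\dots,j_l$. Hence
\begin{equation}\label{eq:comm}
\sum_j\|\nabla^jUf-U\nabla^jf\|\frac{z^j}{j!}\le\Bigl(\sum_jv_j\frac{z^j}{j!}\Bigr)\sum_{l\ge1}\Bigl(\sqrt h\sum_{j\ge1}\tau^{-(j+1)/2}z^j\Bigr)^l\le\sum_jv_j\frac{z^j}{j!},
\end{equation}
because the expression raised to the power $l$ is at most $\sqrt{h/\tau}\le1/2$.

The bound on $N_{Uf}$ follows from \eqref{eq:comm} and the first bound in \eqref{eq:vj}. Next,
\[
\nabla^jRf=R\nabla^jf-P_h(\nabla^jUf-U\nabla^jf),
\]
and $\|R\nabla^jf\|\le v_j$ by \eqref{eq:R}. So $N_{Rf}(z)\le2\sum_jv_jz^j/j!$, and the second bound in \eqref{eq:vj} completes the proof.
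\end{proof}

\subsection{Polynomial approximation of the gradient of the log-density}
The following quantity appears in all our upper bounds. We have not tried to optimize its constants:
\begin{equation}\label{eq:delta}
\delta_n=\frac{12}{\sqrt\tau}\exp\Bigl(-\frac{\sqrt{\tau n}}{1000}\Bigr).
\end{equation}

\begin{theorem}\label{thm:score}
Let $\rho=e^{-V}\in\cC_\tau(\Sigma)$, in any dimension. For every vector $u$,
\[
\dist(\partial_uV,\Pi_n)\le\delta_n\sqrt{u^\intercal\Sigma^{-1}u}.
\]
\end{theorem}

\begin{proof}
After a linear change of variables, $\Sigma=I$ and $|u|=1$. Let $f=\partial_uV$, a function of level $0$. Integration by parts gives $\|f\|^2=\int\partial_u^2V\rho\le1/\tau$. With \eqref{eq:Vder}, this yields $N_f(r)\le2/\sqrt\tau$.

Let $k=\lfloor\sqrt{\tau n}/1000\rfloor$. If $k=0$, the zero polynomial suffices. Otherwise put $\ell=r/(2k)$ and $\sqrt h=\ell/50$. Every function $g$, of any level, splits as $g=P_hUg+Rg$. Apply this splitting to $f$, then to $Uf$ and $Rf$, and so on for $2k$ rounds. We obtain
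\[
f=\sum_wP_{i(w)h}f_w .
\]
Here $w$ runs over the $4^k$ words of length $2k$ in the letters $U$ and $R$. The function $f_w$ is the result of applying $w$ to $f$, and its level $i(w)$ is the number of letters $U$.

Suppose $i(w)\ge k$. Since $\|f_w\|\le\|f\|\le N_f(r)$, Lemma~\ref{lem:mehler} gives
\[
\dist(P_{i(w)h}f_w,\Pi_n)\le(1+kh)^{-n/2}N_f(r)\le e^{-6k}N_f(r).
\]
The last step uses $kh=\tau/(4\cdot10^4k)\le1$, $\log(1+kh)\ge kh/2$ and $\tau n\ge10^6k^2$.

Suppose $i(w)<k$, so that $w$ has more than $k$ letters $R$. A power series with nonnegative coefficients satisfies $\ell N'(z)\le N(z+\ell)$. By Lemma~\ref{lem:step}, each letter $U$ therefore costs a factor $2$. Each letter $R$ costs a factor $2\sqrt h/\ell=2/50$ and increases the argument by $\ell$. Starting from $z=0$, the argument never exceeds $2k\ell=r$. Hence
\[
\|P_{i(w)h}f_w\|_{L^2(\rho)}\le N_{f_w}(0)\le4^k\,50^{-k}N_f(r).
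\]

Summing over the words gives
\[
\dist(f,\Pi_n)\le\bigl(4^ke^{-6k}+(16/50)^k\bigr)N_f(r)\le\frac{4e^{-k}}{\sqrt\tau}\le\delta_n .\qedhere
\]
\end{proof}

\subsection{The bound on the entropy gap}
The mean square error of a polynomial estimator depends only on moments. This lets us transfer Theorem~\ref{thm:score} to an arbitrary law with the same moments.

\begin{theorem}\label{thm:gap}
Let $(X,W)\in\cC_\tau$, where $X\in\R^d$ and $W$ has any dimension or is absent. Then
\[
\Gamma_n(X\mid W)\le d\,\delta_n .
\]
In particular, $\KL(\rho\|M_n\rho)\le d\,\delta_n$ for every $\rho\in\cC_\tau$ on $\R^d$.
\end{theorem}

\begin{proof}
Let $(X',W')$ have the same moments as $(X,W)$ up to degree $2n$. An invertible map $(x,w)\mapsto(L_1x+L_2w,L_3w)$ preserves this property, and adds $\log|\det L_1|$ to both conditional entropies. We may thus assume $(X,W)\in\cC_\tau(I)$.

Let $Z$ be an independent standard Gaussian vector. Put $X_s=X+\sqrt sZ$ and
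\[
\mathcal E(s)=\E\bigl|X-\E[X\mid X_s,W]\bigr|^2,
\]
and define $X'_s$ and $\tilde{\mathcal E}(s)$ in the same way from $(X',W')$. The formula of Guo, Shamai and Verd\'u \cite{GSV} holds for any vector with finite second moments. Applied conditionally on $W$, it reads
\begin{equation}\label{eq:immse}
H(X_s\mid W)=\frac d2\log(2\pi es)+\frac12\int_s^\infty\frac{\mathcal E(v)}{v^2}\,dv .
\end{equation}
The same identity holds for $(X',W')$ and $\tilde{\mathcal E}$.

Let $e^{-\Psi_s}$ be the density of $(X_s,W)$. By (F1) it lies in $\cC_\tau(\operatorname{diag}((1+s)I,I))$. Differentiating the convolution gives
\[
\E[X\mid X_s,W]=X_s-s\nabla_x\Psi_s(X_s,W).
\]
By Theorem~\ref{thm:score}, each coordinate of this conditional mean is within $s\delta_n$ of $\Pi_n$ in $L^2$. By (F2) it is also within $1$ of a constant. So there is a polynomial map $p$ of degree at most $n$ such that
\[
\tilde{\mathcal E}(s)\le\E|X'-p(X_s',W')|^2=\E|X-p(X_s,W)|^2\le\mathcal E(s)+d\min(s^2\delta_n^2,1).
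\]
The equality holds because only moments of degree at most $2n$ are involved. By \eqref{eq:immse}, for every $s>0$,
\[
H(X'\mid W')\le H(X'_s\mid W')\le H(X_s\mid W)+\frac d2\int_0^\infty\min(\delta_n^2,v^{-2})\,dv=H(X_s\mid W)+d\,\delta_n .
\]
Finally $\nabla^2\Psi_0\preceq I/\tau$. Gibbs' inequality and Taylor's formula give
\[
H(X_s,W)\le\E\,\Psi_0(X_s,W)\le H(X,W)+\frac{sd}{2\tau}.
\]
Letting $s\to0$ completes the proof.
\end{proof}

\section{Error analyses of the filter}\label{sec:error}
\subsection{An entropy balance}
After a measurement update, the conditional moments in Algorithm~\ref{alg} are no longer the true ones. We do not try to follow their errors. Instead we let the filter generate its own observations, and use the fact that the \emph{joint} moments of state and observations are then exact.

Define an auxiliary process as follows. Let $\tilde x_0$ have density $\tilde\rho_0=\rho_0$. Given $\hat\Y_{t-1}=(\hat y_0,\dots,\hat y_{t-1})$, draw $\hat x_t$ from the density $\hat\rho_t$ that Algorithm~\ref{alg} computes from these observations. With fresh independent copies $\hat\eta_t,\hat\epsilon_t$ of the noises, set
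\[
\hat y_t=B_t\hat x_t+\hat\epsilon_t,\qquad\tilde x_{t+1}=A_t\hat x_t+\hat\eta_t .
\]
By Bayes' rule, the densities of $\hat x_t$ and $\tilde x_{t+1}$ given $\hat\Y_t$ are $\hat\pi_t$ and $\tilde\rho_{t+1}$.

\begin{lemma}\label{lem:joint}
For every $t$, the moments up to degree $2n$ of $(\hat x_t,\tilde x_{t+1},\hat\Y_t)$ are finite and equal those of $(x_t,x_{t+1},\Y_t)$.
\end{lemma}

\begin{proof}
Suppose that $(\tilde x_t,\hat\Y_{t-1})$ has the moments of $(x_t,\Y_{t-1})$ up to degree $2n$, as it does for $t=0$. Given $\hat\Y_{t-1}$, the vectors $\hat x_t$ and $\tilde x_t$ have the same moments up to degree $2n$. In particular $\E|\hat x_t|^{2n}<\infty$. Conditioning on $\hat\Y_{t-1}$ then shows that $(\hat x_t,\hat\Y_{t-1})$ also has the moments of $(x_t,\Y_{t-1})$. Appending the independent noises and applying a linear map preserves this equality. This proves the claim at time $t$, and the hypothesis at time $t+1$.
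\end{proof}

The next theorem needs only the standing assumptions of Section~\ref{sec:form}. Its right side involves only the true system. Expectations of filter errors are taken over the true observations.

\begin{theorem}\label{thm:balance}
For the linear system \eqref{eq:sys} and every $t\ge0$,
\[
\bigl(\E\,\TV(\rho_t,\hat\rho_t)\bigr)^2\le8\,\Gamma_n\bigl((x_t,\Y_{t-1})\bigr)+4\sum_{k=0}^{t-1}\Gamma_n(x_k\mid x_{k+1},\Y_k).
\]
The same bound holds for $\pi_t$ and $\hat\pi_t$.
\end{theorem}

\begin{proof}
The vector $(\tilde x_t,\hat\Y_{t-1})$ has a bounded density and finite second moments, and hence finite entropy. The surrogate does not decrease the entropy of any conditional density, so
\begin{equation}\label{eq:up}
H(\hat x_t,\hat\Y_{t-1})\ge H(\tilde x_t,\hat\Y_{t-1}).
\end{equation}
Since all second moments are finite, all entropies below are finite. The map $(x,\Y,\eta,\epsilon)\mapsto(x,\Y,A_tx+\eta,B_tx+\epsilon)$ has determinant one. The chain rule therefore gives
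\begin{align*}
H(\tilde x_{t+1},\hat\Y_t)&=H(\hat x_t,\hat\Y_{t-1})+H(\eta_t)+H(\epsilon_t)-H(\hat x_t\mid\tilde x_{t+1},\hat\Y_t),\\
H(x_{t+1},\Y_t)&=H(x_t,\Y_{t-1})+H(\eta_t)+H(\epsilon_t)-H(x_t\mid x_{t+1},\Y_t).
\end{align*}
Put $D_t=H(x_t,\Y_{t-1})-H(\hat x_t,\hat\Y_{t-1})$. Subtracting the two identities and using \eqref{eq:up} and Lemma~\ref{lem:joint}, we get
\begin{equation}\label{eq:deficit}
D_0\le0,\qquad D_{t+1}\le D_t+\Gamma_n(x_t\mid x_{t+1},\Y_t).
\end{equation}

Let $\mu$ and $\hat\mu$ be the densities of $(x_t,\Y_{t-1})$ and $(\hat x_t,\hat\Y_{t-1})$, and let $\bar\mu=(\mu+\hat\mu)/2$. By Lemma~\ref{lem:joint}, $\bar\mu$ has the moments of $\mu$ up to degree $2n$. Pinsker's inequality gives
\begin{align*}
\TV(\mu,\hat\mu)^2&\le\KL(\mu\|\bar\mu)+\KL(\hat\mu\|\bar\mu)=2H[\bar\mu]-H[\mu]-H[\hat\mu]\\
&\le2\,\Gamma_n\bigl((x_t,\Y_{t-1})\bigr)+D_t .
\end{align*}
Replace the observation marginal of $\hat\mu$ by that of $\mu$, keeping the conditional density $\hat\rho_t$. This moves $\hat\mu$ by at most $\TV(\mu,\hat\mu)$. The resulting density is at distance $\E\,\TV(\rho_t,\hat\rho_t)$ from $\mu$. Hence $\E\,\TV(\rho_t,\hat\rho_t)\le2\,\TV(\mu,\hat\mu)$, and \eqref{eq:deficit} proves the first claim.

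The laws of $(x_t,\Y_t)$ and $(\hat x_t,\hat\Y_t)$ are obtained from $\mu$ and $\hat\mu$ by the same Markov kernel. Their distance is at most $\TV(\mu,\hat\mu)$, so the same argument applies to the posteriors.
\end{proof}

If the initial state and the noises lie in $\cC_\tau$, so does their concatenation. The vectors $(x_t,\Y_{t-1})$ and $(x_k,x_{k+1},\Y_k)$ are surjective linear images of it. By (F1) they lie in $\cC_\tau$, whatever the system matrices are. Theorem~\ref{thm:gap} then bounds the right side in Theorem~\ref{thm:balance} by $(8(d+mt)+4dt)\delta_n$. We have proved our main result.

\begin{theorem}\label{thm:main}
In \eqref{eq:sys}, let $x_0$ and all $\eta_t,\epsilon_t$ belong to $\cC_\tau$, and let $A_t,B_t$ be arbitrary. For all $n\ge1$ and $t\ge0$, Algorithm~\ref{alg} satisfies
\[
\max\bigl\{\E\,\TV(\rho_t,\hat\rho_t),\ \E\,\TV(\pi_t,\hat\pi_t)\bigr\}\le\sqrt{8(d+m)(t+1)\,\delta_n}.
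\]
In particular, both errors are at most $\alpha\in(0,1)$ as soon as
\[
n\ge\frac{10^6}{\tau}\log^2\frac{96(d+m)(t+1)}{\alpha^2\sqrt\tau}.
\]
\end{theorem}

\begin{remark}
Only two properties of $M_n$ were used: it preserves the moments up to degree $2n$, and it does not decrease the entropy. Theorems~\ref{thm:balance} and~\ref{thm:main} hold for every measurable choice of surrogate with these properties.
\end{remark}

\subsection{A bound that is uniform in time}
The dependence on $t$ can be removed by restarting the filter, provided the true filter forgets its initial condition. Forgetting is known in several log-concave settings, for example \cite{Whiteley}. We prove the version that we need.

Let $x_0\in\cC_\tau(\Sigma_0)$, $\eta_t\in\cC_\tau(\Sigma^\eta_t)$ and $\epsilon_t\in\cC_\tau(\Sigma_t^\epsilon)$. Consider the Kalman predictor designed for centered Gaussian vectors with these covariances. Let $\bar x_t$ be its output on the data $\Y_{t-1}$, and let $\Sigma_t$ solve its Riccati equation. We assume
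\begin{equation}\label{eq:riccati}
\Sigma_{t+1}\preceq\beta\,\Sigma_t^\eta\qquad\text{for all }t\ge0 .
\end{equation}
For a time-invariant detectable system, this holds with some $\beta\ge1$.

For $t\ge s$ put $z_t=A_{t-1}\cdots A_s\bar x_s$, $x'_t=x_t-z_t$ and $y_t'=y_t-B_tz_t$. Then $(x'_t,y'_t)$ obeys \eqref{eq:sys} from time $s$ on. Its initial state $x_s-\bar x_s$ is independent of $(\eta_t,\epsilon_t)_{t\ge s}$. By (F1) it lies in $\cC_\tau(\Sigma_s)$, and its unconditional moments can be computed in advance. The \emph{copy started at $s$} is Algorithm~\ref{alg} applied to this system, with its output shifted by $z_t$.

Fix an integer $T\ge1$ and start a copy at each multiple of $T$. The \emph{restarted filter} reports the copy started at $0$ for $t<2T$. For $j\ge1$, it reports the copy started at $s=jT$ for $s+T\le t<s+2T$. At most two copies run at any time.

\begin{theorem}\label{thm:uniform}
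Under the assumptions of Theorem~\ref{thm:main} and \eqref{eq:riccati}, the restarted filter satisfies
\[
\sup_{t\ge0}\E\,\TV(\pi_t,\hat\pi_t)\le4\sqrt{(d+m)T\delta_n}+\frac12\sqrt{d\log(\beta/\tau)}\;e^{-\tau T/2\beta},
\]
and likewise for the priors. Thus, for a suitable $T$, an order $n=O(\log^2(\beta(d+m)/\alpha))$ gives error at most $\alpha\in(0,1)$ at all times. The implied constant depends only on $\tau$.
\end{theorem}

\begin{proof}
Write $\Y'_t=(y'_s,\dots,y'_t)$. By Theorem~\ref{thm:main}, the first term bounds the expected error of a copy relative to the law of $x'_t$ given $\Y'_{t-1}$, or given $\Y'_t$. For $s=0$ nothing more is needed. For $s\ge1$ it remains to compare conditioning on $\Y'$ with conditioning on all observations. The corresponding mean Kullback--Leibler distances are the conditional mutual informations
\[
I_t=I(x'_t;\Y_{s-1}\mid\Y'_{t-1}),\qquad I_t^+=I(x'_t;\Y_{s-1}\mid\Y'_t).
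\]

The covariance of $x'_s$ is at most $\Sigma_s$. Also $H(x'_s\mid\Y_{s-1})$ is at least the entropy of $\mathcal N(0,\tau\Sigma^\eta_{s-1})$. Hence $I_s\le\frac d2\log(\beta/\tau)$. By the chain rule and the independence of $\epsilon_t$,
\[
I_t^+\le I(x'_t,y'_t;\Y_{s-1}\mid\Y'_{t-1})=I_t .
\]

Write $x'_{t+1}=\xi+G$, where $G\sim\mathcal N(0,\tau\Sigma_t^\eta)$ is the Gaussian part of $\eta_t$. Data processing gives $I(\xi;\Y_{s-1}\mid\Y'_t)\le I_t^+$. Conditioning a density in $\cS(\Sigma)$ on some of its coordinates replaces $\Sigma$ by a Schur complement, as in the Gaussian case. With (F1), the law of $\xi$ given $\Y'_t$ therefore lies in
\[
\cS(\Sigma_{t+1}-\tau\Sigma_t^\eta)\subset\cS\bigl((\beta-\tau)\Sigma_t^\eta\bigr).
\]
For $\nu\in\cS(vI)$ and every law $\mu$, one has
\[
\KL(\mu*\gamma_\tau\|\nu*\gamma_\tau)\le\frac v{v+\tau}\KL(\mu\|\nu).
\]
This is the forward step of the log-Sobolev argument in \cite{CCSW}. Applying it in coordinates where $\Sigma_t^\eta=I$ gives $I_{t+1}\le(1-\tau/\beta)I^+_t$. For $t\ge s+T$ we conclude that
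\[
I_t^+\le I_t\le\frac d2\log(\beta/\tau)\,e^{-\tau T/\beta}.
\]
The inequalities of Pinsker and Jensen give the second term.
\end{proof}

\section{Maximum entropy vs rational: a discussion}\label{sec:lower}
We now show that the order $\log^2d$ is needed, and that the choice of surrogate matters. It suffices to consider one density $\rho$. Indeed, if $A_t=0$ and $x_0,\eta_t$ have density $\rho$, then the true prior and the density to be approximated both equal $\rho$ at every step.

Fix $\tau\in(0,1)$. On the real line let
\[
\varrho(x)\propto\gamma_1(x)\,|1-ae^{\mathrm ix}|^2\propto\gamma_1(x)(1-b\cos x),\qquad b=\frac{2a}{1+a^2}.
\]
For small $a>0$ this density lies in $\cC_\tau$. To see this, put $v=(1-\tau)/2$. Then $\varrho$ is the convolution of $\gamma_{1-v}$ with the density proportional to $\gamma_v(x)(1-b'\cos(x/v))$, where $b'=be^{(1-v)/2v}$. For small $a$ the latter lies in $\cS(2v)$. With $\Sigma=(1-v)/\tau>1$ we have $2v\le(1-\tau)\Sigma$, so $\varrho\in\cC_\tau(\Sigma)$.

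Fix such an $a$, and let $\rho=\varrho^{\otimes d}\in\cC_\tau$. Below, $C$ and $c$ are positive constants that depend only on $\varrho$.

\begin{theorem}\label{thm:lower}
For all $d,n\ge1$,
\[
\TV(\rho,M_n\rho)\ge1-\exp\bigl(-d\,e^{-C\sqrt n}\bigr).
\]
Hence, for large $d$, an error at most $1/2$ requires $n\ge c\log^2d$.
\end{theorem}

\begin{proof}
If $\nu$ satisfies \eqref{eq:constraints} for $\rho$, the average $\bar\nu$ of its one-dimensional marginals satisfies \eqref{eq:constraints} for $\varrho$. By subadditivity and concavity, $H[\nu]\le dH[\bar\nu]\le dH[M_n\varrho]$. Since $(M_n\varrho)^{\otimes d}$ is feasible, it equals $M_n\rho$.

Write $M_n\varrho=e^{-p}$, where $\deg p\le k:=2n+2$, and let $\Delta=\TV(\varrho,e^{-p})$. We have
\[
-\log\varrho=\frac{x^2}2+c_0+\phi,\qquad\phi(x)=\sum_{l\ne0}\frac{a^{|l|}}{|l|}e^{\mathrm ilx}.
\]
Put $q=p-x^2/2-c_0$. By Lemma~\ref{lem:exist}, $\int p\varrho=H[e^{-p}]\le C$, since the variance is fixed. The negative part of $p$ is at most $e^{-p}$, and $\varrho$ is bounded. So $\int|p|\varrho\le C$, and $g=qe^{-x^2/2}$ satisfies $\|g\|_{L^1(\R)}\le C$.

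The function $g$ is a combination of $k+1$ orthonormal Hermite functions, each bounded by $1$. Thus $\|g\|_2^2\le\|g\|_\infty\|g\|_1\le\sqrt{k+1}\,\|g\|_2\|g\|_1$, which gives
\begin{equation}\label{eq:qnorm}
\|q\|_{L^2(\gamma_{1/2})}\le C\sqrt k .
\end{equation}
Next, $2\Delta=\int|1-e^{\phi-q}|\varrho\ge\frac12\int\min(1,|q-\phi|)\varrho$, and $\gamma_{1/2}\le C\varrho$. We split according to whether $|q-\phi|\le1$, and use \eqref{eq:qnorm} with the Cauchy--Schwarz inequality on the other part. This gives
\begin{equation}\label{eq:L1}
\int|q-\phi|\gamma_{1/2}\le C\sqrt{k\Delta}.
\end{equation}

We test \eqref{eq:L1} at the frequency $j=\lceil4\sqrt k\rceil$. On the one hand,
\[
\int\phi\,e^{-\mathrm ijx}\gamma_{1/2}=\sum_{l\neq0}\frac{a^{|l|}}{|l|}e^{-(l-j)^2/4}\ge\frac{a^j}j .
\]
On the other hand, the $l$th Hermite coefficient of $e^{\mathrm ijx}$ in $L^2(\gamma_{1/2})$ has squared modulus $e^{-\lambda}\lambda^l/l!$, where $\lambda=j^2/2$. The sum of these over $l\le k$ is at most $2^ke^{-\lambda/2}\le e^{-2k}$. So $|\int qe^{-\mathrm ijx}\gamma_{1/2}|\le C\sqrt k\,e^{-k}$, and
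\[
a^j/j\le C\sqrt k\,\bigl(\sqrt\Delta+e^{-k}\bigr).
\]
Hence $\Delta\ge e^{-C\sqrt n}$ for large $n$. Since $\phi$ is not a polynomial, $\Delta>0$ for every $n$, so the bound holds for all $n$ with a larger $C$.

Finally, $\int\sqrt{\varrho e^{-p}}\le\sqrt{1-\Delta^2}$. Therefore $1-\TV(\rho,M_n\rho)\le\int\sqrt{\rho\,M_n\rho}\le e^{-d\Delta^2/2}$.
\end{proof}

The surrogate of \cite{WL} is $\theta/q$, where $q$ is a positive polynomial. The reference density $\theta$ recommended there is Gaussian with independent coordinates. One might hope to reduce the number of its parameters by restricting the total degree of $q$. If $q\in\Pi_{2n}$ and $\theta/q$ has the moments of $\rho$ up to degree $2n$, then $\int q\rho=\int\theta=1$. The same identity holds for any minimizer of the dual functional $\int q\rho-\int\theta\log q$ over a cone of polynomials, as is seen by scaling $q$.

\begin{theorem}\label{thm:rational}
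Let $\theta$ be any Gaussian density with independent coordinates. Let $q\in\Pi_{2n}$ be nonnegative with $\int q\rho=1$. Then
\[
\int\min(\rho,\theta/q)\le Cn\,e^{-cd/n}.
\]
Hence, for large $d$, such a density $\theta/q$ can be within total variation distance $1/2$ of $\rho$ only if $n\ge c'd/\log d$, where $c'>0$ depends only on $\varrho$.
\end{theorem}

\begin{proof}
The density $\varrho$ is not Gaussian, and so it is not a total variation limit of Gaussians. Hence $\int\sqrt{\theta\rho}\le e^{-c_1d}$ for some $c_1>0$ independent of $\theta$. The inequality of Carbery and Wright \cite[Theorem~8]{CW} states that, under a log-concave density, a nonzero polynomial $q$ of degree at most $k$ satisfies
\[
\mathbb P\bigl(|q|\le\lambda\,\E|q|\bigr)\le C_0k\lambda^{1/k},
\]
with $C_0$ universal. Therefore
\[
\int\min(\rho,\theta/q)\le\int_{\{q\le e^{-c_1d}\}}\rho+\int_{\{q>e^{-c_1d}\}}\sqrt{\rho\theta/q}\le2C_0n\,e^{-c_1d/2n}+e^{-c_1d/2}.\qedhere
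\]
\end{proof}

\begin{remark}
Log-concavity cannot simply be deleted from Theorem~\ref{thm:main}. By Tchakaloff's theorem \cite{BT}, some law $\mu$ with at most $\binom{d+2n}d+1$ atoms integrates $\Pi_{2n}+\R\omega$ as $\gamma_{1/2}$ does. The Gaussian mixture $\nu=\mu*\gamma_{1/2}$ then has $M_n\nu=\gamma_1$. As $d\to\infty$, the balls of radius $\sqrt{0.6d}$ around the atoms carry almost all of $\nu$, while each has exponentially small mass under $\gamma_1$. So $\TV(\nu,M_n\nu)\to1$ if $n$ is at most a small multiple of $d$. The same example shows that matching moments, without control of the entropy, can fail even when the true density is Gaussian.
\end{remark}

\section{Conclusion}
For linear systems whose initial state and noises lie in $\cC_\tau$, the maximum entropy moment filter needs, in the worst case, moments of order $\log^2d$ up to a constant factor. This holds for a fixed small total variation accuracy, with the horizon and the number of outputs polynomial in $d$. The upper bound does not depend on the system matrices. It extends to an infinite horizon by restarts when the Riccati bound \eqref{eq:riccati} holds. The errors of successive steps are controlled by a sum of entropy gaps of the true system, and this part of the analysis holds without log-concavity.

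Linearity is used in an essential way in Lemma~\ref{lem:joint}. Nonlinear systems, a time-uniform bound without restarts, and the cost and numerical stability of computing the surrogate remain open.

\end{document}
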